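# A short proof of large deviations and mean-field convergence for noisy asymmetric neural networks in discrete time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the random recurrent network of Moynot and Samuelides up to a fixed time $T$. It has $N$ sigmoidal neurons, Gaussian thresholds, Gaussian noise of positive variance, and i.i.d. couplings whose mean and variance are proportional to $1/N$. These authors proved an averaged large deviation principle for the empirical measure when the couplings are Gaussian. From it they derived exponentially fast convergence to the mean-field limit for sub-Gaussian couplings. We obtain both theorems by one short argument: near a given empirical measure, the law of the network lies between two product measures, and the central limit theorem shows that their factors have the same limit. The argument needs only a bounded moment of some order $r>\max(2,T)$ for the couplings multiplied by $\sqrt N$. It gives the full large deviation principle, with the Gaussian rate function, for all such couplings. An appendix weakens the moment hypothesis to Lindeberg's condition.

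*Mathematics Subject Classification:* Primary 60F10; Secondary 92B20, 82C44

## 1. Introduction

In a large network with random asymmetric couplings, the potential of a neuron is a sum of many small terms. Mean-field theory predicts that it becomes Gaussian, with a mean and a covariance given by closed equations. The terms of the sum are not independent, since the states of the neurons depend on the couplings, and every proof has to deal with this dependence.

Amari [1] derived such equations from a hypothesis of asymptotic independence, which Geman and Hwang [9] justified for some particular systems. Sompolinsky, Crisanti and Sommers [15] used them to describe the transition to chaos in continuous time, and Cessac, Doyon, Quoy and Samuelides [4] did so in discrete time. A rigorous method based on large deviations was introduced by Ben Arous and Guionnet [3, 10] for spin glass dynamics with Gaussian couplings.

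Moynot and Samuelides [12] established the discrete time equations for noisy networks. Their main theorem says that, for sub-Gaussian couplings, the empirical measure of the trajectories converges exponentially fast to the mean-field law. Their proof has two stages. The first adapts [3] to get a large deviation principle for Gaussian couplings. The second transfers the exponential bound to other couplings by Hölder's inequality. For this, a moment of the density of the general network with respect to the Gaussian one has to be controlled. That takes four auxiliary estimates, an expansion over subsets of neurons, and a combinatorial study of the tail condition. The large deviation principle itself does not survive the transfer.

The method is reviewed in [14], and Faugeras and MacLaurin [7] extended the first stage to correlated Gaussian couplings. In continuous time, Dembo, Lubetzky and Zeitouni [5] proved that the limit of [3] is the same for couplings with exponential tails. They too bound a density with respect to the Gaussian system. More recently, Arnese and Hu [2] obtained rates of convergence for that model by filtering and coupling. Touboul [17] treated nonlinear interactions with sub-Gaussian couplings by an entropy comparison with the Gaussian network; his paper also surveys the subject.

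The proof given here makes no use of the Gaussian network. The averaged law has a density of the form $\prod_j p_x(x_j)$, where the one-neuron density $p_x$ depends on the whole configuration $x$. We restrict $x$ to the configurations whose empirical measure is near a given $\mu$, and we replace $p_x$ by its supremum or its infimum over these configurations. This produces two product measures. By the central limit theorem, both envelopes converge to the same Gaussian density as the neighbourhood shrinks and $N$ grows. Chebyshev's inequality then gives the upper bound, and the law of large numbers gives the lower bound.

The reason for the gain is the following. In [12], the error in the central limit theorem is divided by a Gaussian density, which is very small in the tails, and the quotient must be integrated against the interacting law. In our upper bound the error stays additive and is integrated over one neuron, so dominated convergence is enough. Exponential tightness needs no separate proof either, because we work on the closed cube. The result is also stronger: the large deviation principle holds for non-Gaussian couplings, under the moment condition (M) below. We do not know of an earlier proof of this fact.

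Several ingredients come from earlier work. The product formula, the use of the central limit theorem and of tail estimates on a single factor, and the fixed point argument are in [12]; we prove them again in the form we need. Freezing the empirical measure on a small ball is already done in [3]. Rate functions of the form $I(\mu\,|\,L(\mu))$ are familiar for weakly interacting systems, see Fischer [8]. Once the product measures are at hand, our two estimates are the usual ones for Sanov's theorem. The new step is the reduction to product measures by monotone envelopes.

Section 2 describes the model and states the results. Section 3 proves the large deviation principle and finds the minimum of the rate function. Section 4 deduces the convergence properties and the mean-field equations. The appendix treats couplings which satisfy only Lindeberg's condition, and is not needed for any theorem of [12].

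## 2. The model and the main results

Fix an integer $T\ge1$, a continuous increasing bijection $f:\mathbb R\to(0,1)$, a probability $\mu_0$ on $(0,1)$, and parameters $\sigma>0$, $J,\tau\ge0$ and $\bar J,\bar\theta\in\mathbb R$. For $1\le j\le N$ and $1\le t\le T$, the potential and the state of neuron $j$ are
$$U_{j,t}=\sum_{i=1}^N J_{ji}X_{i,t-1}+\theta_j+W_{j,t},\qquad X_{j,t}=f(U_{j,t}).$$
The following random variables are all independent:

- the initial states $X_{j,0}$, with law $\mu_0$;
- the thresholds $\theta_j$, with law $\mathcal N(\bar\theta,\tau^2)$;
- the noise variables $W_{j,t}$, with law $\mathcal N(0,\sigma^2)$;
- the couplings $J_{ji}$, whose common law depends on $N$ and has mean $\bar J/N$ and variance $J^2/N$.

The hypothesis (C) of [12] is that $\sup_N\mathbb E\exp(aNJ_{11}^2)<\infty$ for some $a>0$. It holds for Gaussian couplings, and it implies the condition that we shall use:
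$$\sup_N\ \mathbb E\,|\sqrt N J_{11}|^r<\infty\quad\text{for some }r>\max(2,T).\tag{M}$$
We do not need the further assumption of [12] that $\bar J=0$ when $J=0$.

A trajectory $y=(y_0,\dots,y_T)$ belongs to $S=(0,1)^{T+1}$, whose closure is $\bar S=[0,1]^{T+1}$. Let $\mathcal M(S)\subset\mathcal M(\bar S)$ be the corresponding sets of probability measures. We give them the quadratic Wasserstein distance $d$ associated with the maximum norm. It metrizes weak convergence on each of them, and $\mathcal M(\bar S)$ is compact. We write $B(\mu,\beta)$ for an open ball, and $\mu|_t$ for the marginal of $\mu$ on the times $0,\dots,t$.

The empirical measure of a configuration $x=(x_1,\dots,x_N)\in S^N$ is $\hat\mu(x)=\frac1N\sum_j\delta_{x_j}$. Let $Q^N$ be the law of $X=(X_1,\dots,X_N)$, averaged over all the randomness, and let $\pi^N$ be the law of $\hat\mu(X)$.

For $\mu\in\mathcal M(\bar S)$, let $g_\mu$ be the Gaussian density on $\mathbb R^T$ with mean and covariance
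$$m^\mu_t=\bar\theta+\bar J\int y_{t-1}\,d\mu,\qquad \Delta^\mu_{st}=J^2\int y_{s-1}y_{t-1}\,d\mu+\tau^2+\sigma^2\mathbf 1_{s=t}.\tag{1}$$
Let $L(\mu)$ be the law of $(Y_0,f(V_1),\dots,f(V_T))$, where $Y_0$ has law $\mu_0$ and $V$ is an independent vector with density $g_\mu$. The map $L$ is weakly continuous. We set
$$H(\mu)=I(\mu\,|\,L(\mu)),$$
where the relative entropy $I(\mu\,|\,\nu)$ equals $\int\ln\frac{d\mu}{d\nu}\,d\mu$ if $\mu\ll\nu$, and $+\infty$ otherwise. These are the operator and the rate function of [12], as we check in Remark 3.5.

**Theorem 2.1.** *Assume (M). Then $(\pi^N)$ satisfies the large deviation principle on $\mathcal M(S)$ with good rate function $H$. That is, the sets $\{H\le h\}$, $h<\infty$, are compact, and for $O$ open and $F$ closed,*
$$\liminf_N\frac1N\ln\pi^N(O)\ge-\inf_OH,\qquad \limsup_N\frac1N\ln\pi^N(F)\le-\inf_FH.$$

For Gaussian couplings this is Theorem 2.1 of [12]. The next statement, their Theorem 2.2, identifies the limit.

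**Theorem 2.2.** *The function $H$ vanishes at exactly one point $Q$. This point is the only fixed point of $L$, and $Q=L^T(\mu_0^{\otimes(T+1)})$. For $t\le T$, the marginal $Q|_t$ is the corresponding law for the horizon $t$.*

The main theorem of [12] is the following one, under (C).

**Theorem 2.3.** *Assume (M). For every $\beta>0$,*
$$\limsup_N\frac1N\ln\pi^N\big(B(Q,\beta)^c\big)\le-\inf_{B(Q,\beta)^c}H<0.$$
*In particular, $\pi^N\to\delta_Q$ weakly.*

Their Theorems 2.4 to 2.6 follow from it.

**Corollary 2.4.** *Assume (M), and let $\psi,\psi_1,\dots,\psi_n$ be bounded continuous functions on $S$.*

*(a) Propagation of chaos: $\mathbb E\prod_{i=1}^n\psi_i(X_i)\to\prod_{i=1}^n\int\psi_i\,dQ$ as $N\to\infty$.*

*(b) Law of large numbers: however the networks of different sizes are realized on one probability space, $\frac1N\sum_j\psi(X_j)\to\int\psi\,dQ$ almost surely.*

*(c) Mean-field equations: for each $j$, the vector $(U_{j,t})_{1\le t\le T}$ converges in law to a Gaussian vector $V$. Let $Y_0\sim\mu_0$ be independent of $V$, and put $Y_t=f(V_t)$ for $t\ge1$. Then $Y$ has law $Q$, and the law of $V$ is determined recursively by*
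$$\mathbb EV_t=\bar\theta+\bar J\,\mathbb EY_{t-1},\qquad \operatorname{Cov}(V_s,V_t)=J^2\,\mathbb E[Y_{s-1}Y_{t-1}]+\tau^2+\sigma^2\mathbf 1_{s=t}.$$

## 3. The large deviation principle for general couplings

We assume (M) in this section.

**Definitions.** On $S$ we use the coordinates $(y_0,u)$, where $u=(f^{-1}(y_t))_{1\le t\le T}\in\mathbb R^T$. A function of $u$ is thus also a function on $S$. Let $\lambda$ be the measure $\mu_0(dy_0)\,du$ on $S$, so that $L(\mu)=g_\mu\lambda$. Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I_T)$. For a *deterministic* configuration $x\in S^N$, put
$$G^x_j=\Big(\theta_j+\sum_{i=1}^NJ_{ji}\,x_{i,t-1}\Big)_{1\le t\le T},\qquad p_x(u)=\mathbb E\,\varphi(u-G_1^x).$$
Each $p_x$ is a positive continuous probability density on $\mathbb R^T$, bounded by $\varphi(0)$.

Besides the law of large numbers, we use three classical results.

*The central limit theorem* [18, Proposition 2.27]. For each $n$, let $(Z_{n,i})_i$ be finitely many independent centered vectors in $\mathbb R^T$. Suppose that $\sum_i\operatorname{Cov}(Z_{n,i})\to\Sigma$, and that $\sum_i\mathbb E[|Z_{n,i}|^2;|Z_{n,i}|>\varepsilon]\to0$ for every $\varepsilon>0$. Then $\sum_iZ_{n,i}$ converges in law to $\mathcal N(0,\Sigma)$. The matrix $\Sigma$ may be singular.

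*Rosenthal's inequality* [13]. For independent centered real variables and $r>2$,
$$\mathbb E\Big|\sum_iZ_i\Big|^r\le C_r\Big[\Big(\sum_i\mathbb EZ_i^2\Big)^{r/2}+\sum_i\mathbb E|Z_i|^r\Big].$$

*The Donsker–Varadhan formula* [6, Lemma 1.4.3]. For $\mu,\nu\in\mathcal M(\bar S)$,
$$I(\mu\,|\,\nu)=\sup_\psi\Big\{\int\psi\,d\mu-\ln\int e^\psi d\nu\Big\},\tag{2}$$
where $\psi$ may range over either the continuous functions or the bounded measurable functions on $\bar S$.

Take $\psi=\min(\varepsilon|u|^2,n)$ on $S$ in (2), with $\varepsilon$ small, and let $n\to\infty$. For $\nu\in\mathcal M(S)$ this gives:
$$\text{if $u$ is Gaussian under $\nu$ and } I(\mu\,|\,\nu)<\infty,\ \text{ then }\int|u|^2d\mu<\infty.\tag{3}$$

### 3.1. Preliminaries

**Lemma 3.1.** *The density of $Q^N$ with respect to $\lambda^{\otimes N}$ is $x\mapsto\prod_{j=1}^Np_x(x_j)$.*

*Proof.* Fix the couplings and the thresholds. Given the states up to time $t-1$, the potentials $U_{j,t}$ are independent Gaussian variables with variance $\sigma^2$ and means $\theta_j+\sum_iJ_{ji}X_{i,t-1}$. Multiplying these transition densities, we find that $X$ has the conditional density $\prod_j\varphi(u(x_j)-G_j^x)$. Now average over the couplings and the thresholds, with $x$ fixed. The vectors $G_1^x,\dots,G_N^x$ are i.i.d., so the expectation factorizes. □

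**Lemma 3.2.** *(a) Let $x^n\in S^{N_n}$, with $N_n\to\infty$ and $\hat\mu(x^n)\to\mu\in\mathcal M(\bar S)$. Then $p_{x^n}(u)\to g_\mu(u)$ for every $u$.*

*(b) There is a constant $C$ such that, for all $N$, $x\in S^N$ and $u\in\mathbb R^T$,*
$$e^{-C(1+|u|^2)}\le p_x(u)\le C(1+|u|)^{-r}.$$

*Proof.* Put $\xi_i=J_{1i}-\bar J/N$. By (M), $\mathbb E|\xi_i|^r=O(N^{-r/2})$. Since $r>2$, it follows that
$$N\,\mathbb E\big[\xi_1^2;\,|\xi_1|>\varepsilon\big]\to0\quad\text{for every }\varepsilon>0.\tag{Lind}$$
Coordinate $t$ of $G_1^x$ is
$$\theta_1+\bar J\int y_{t-1}\,d\hat\mu(x)+\sum_{i=1}^N\xi_i\,x_{i,t-1}.$$
The vectors $(\xi_ix_{i,t-1})_t$ are independent and centered, and their norms are at most $\sqrt T|\xi_i|$. Their covariances add up to $\big(J^2\int y_{s-1}y_{t-1}\,d\hat\mu(x)\big)_{s,t}$.

By (Lind) and the central limit theorem, $G_1^{x^n}$ converges in law to $\mathcal N(m^\mu,\Delta^\mu-\sigma^2I_T)$. Testing against the bounded continuous function $\varphi(u-\cdot)$ gives (a).

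By Rosenthal's inequality in each coordinate, $\mathbb E|G_1^x|^r$ is bounded uniformly in $N$ and $x$. The upper bound in (b) then follows from Markov's inequality and
$$p_x(u)\le\varphi(u/2)+\varphi(0)\,\mathbb P\big(|G_1^x|\ge|u|/2\big).$$
The lower bound follows from Jensen's inequality:
$$\ln p_x(u)\ge\mathbb E\ln\varphi(u-G_1^x)\ge\ln\varphi(0)-\sigma^{-2}\big(|u|^2+\mathbb E|G_1^x|^2\big).\qquad\square$$

### 3.2. Proof of the large deviation principle

Fix $\mu\in\mathcal M(\bar S)$. For $k\ge1$, put
$$A_k^N=\{x\in S^N:\ d(\hat\mu(x),\mu)<1/k\},\qquad \mathcal P_k=\{p_x:\ N\ge k,\ x\in A_k^N\}.$$
The families $\mathcal P_k$ decrease with $k$. They are not empty, because the empirical measures of configurations of size at least $k$ are dense in $\mathcal M(\bar S)$. Define the envelopes
$$g_k^-(u)=\inf_{p\in\mathcal P_k}p(u),\qquad g_k^+(u)=\sup_{p\in\mathcal P_k}p(u).$$
They are semicontinuous, hence measurable, and they obey the bounds of Lemma 3.2(b). The next lemma removes the interaction.

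**Lemma 3.3.** *As $k\to\infty$, $g_k^-\uparrow g_\mu$ and $g_k^+\downarrow g_\mu$ pointwise. For $N\ge k$,*
$$(g_k^-\lambda)^{\otimes N}\le Q^N\le(g_k^+\lambda)^{\otimes N}\quad\text{on }A_k^N.\tag{4}$$

*Proof.* Fix $u$ and a sign. Choose $p_k\in\mathcal P_k$ with $|p_k(u)-g_k^\pm(u)|\le1/k$. By Lemma 3.2(a), $p_k(u)\to g_\mu(u)$, which proves the first assertion. The second one follows from Lemma 3.1, since $g_k^-\le p_x\le g_k^+$ for $x\in A_k^N$. □

**Proposition 3.4.** *For every $\mu\in\mathcal M(\bar S)$,*
$$\lim_{k}\limsup_N\frac1N\ln Q^N(A_k^N)\le-H(\mu)\le\lim_{k}\liminf_N\frac1N\ln Q^N(A_k^N).$$

*Proof.* The limits in $k$ exist by monotonicity.

*Upper bound.* Let $\psi$ be continuous on $\bar S$. By (4), for $N\ge k$,
$$\int_{A_k^N}e^{\sum_j\psi(x_j)}\,dQ^N\le\Big(\int e^\psi g_k^+\,d\lambda\Big)^N.$$
The function $(1+|u|)^{-r}$ is $\lambda$-integrable because $r>T$. Dominated convergence therefore gives
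$$\lim_k\limsup_N\frac1N\ln\int_{A_k^N}e^{\sum_j\psi(x_j)}\,dQ^N\le\ln\int e^\psi\,dL(\mu).\tag{5}$$
Since $\nu\mapsto\int\psi\,d\nu$ is continuous, we have $\sum_j\psi(x_j)\ge N(\int\psi\,d\mu-\varepsilon_k)$ on $A_k^N$, where $\varepsilon_k\to0$ does not depend on $N$. Hence
$$\lim_k\limsup_N\frac1N\ln Q^N(A_k^N)\le-\int\psi\,d\mu+\ln\int e^\psi\,dL(\mu).$$
By (2), the infimum of the right side over $\psi$ is $-H(\mu)$.

*Lower bound.* We may suppose that $H(\mu)<\infty$. Then $\mu=\rho\lambda$ for some density $\rho$, and $\int|u|^2d\mu<\infty$ by (3). Put
$$\ell_k=\ln\frac{\rho}{g_k^-}=\ln\frac\rho{g_\mu}+\ln\frac{g_\mu}{g_k^-}.$$
The first term on the right is $\mu$-integrable, with integral $H(\mu)$. The second one decreases to $0$, and by Lemma 3.2(b) it is at most a constant times $1+|u|^2$. So $\ell_k$ is $\mu$-integrable and $h_k=\int\ell_k\,d\mu$ tends to $H(\mu)$.

Fix $k$, and let $D^N$ be the set of $x\in A_k^N$ such that $\sum_j\ell_k(x_j)\le N(h_k+1/k)$. By the law of large numbers, $\mu^{\otimes N}(D^N)\to1$. By (4), for $N\ge k$,
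$$Q^N(A_k^N)\ge\int_{D^N}e^{-\sum_j\ell_k(x_j)}\,d\mu^{\otimes N}\ge e^{-N(h_k+1/k)}\,\mu^{\otimes N}(D^N).$$
Take logarithms, divide by $N$, and let $N$ and then $k$ tend to infinity. □

*Proof of Theorem 2.1.* We first work in $\mathcal M(\bar S)$. Since $Q^N(A_k^N)=\pi^N(B(\mu,1/k))$, Proposition 3.4 gives the lower bound for open sets.

Let $F$ be closed and let $h<\inf_FH$. By the same proposition, every point of $F$ is the center of a ball $B$ with $\limsup_N\frac1N\ln\pi^N(B)\le-h$. Finitely many of these balls cover the compact set $F$, so $F$ satisfies the same bound. This proves the upper bound.

By (2) and the continuity of $L$, the function $H$ is a supremum of continuous functions. Its level sets are therefore closed, hence compact.

Finally, $H(\mu)<\infty$ implies $\mu\ll L(\mu)$, and so $\mu(S)=1$. Thus the level sets lie in $\mathcal M(S)$, which also carries $\pi^N$. Each open or closed subset of $\mathcal M(S)$ is the trace of a subset of $\mathcal M(\bar S)$ of the same kind. The two sets have the same $\pi^N$-measure and the same infimum of $H$, so the theorem holds on $\mathcal M(S)$. □

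**Remark 3.5.** Let $P=\varphi(u-\bar\theta\mathbf 1)\lambda$. In [12], $L(\mu)$ is defined by its density with respect to $P$, namely
$$\mathbb E\exp\big(\sigma^{-2}\big[G\cdot(u-\bar\theta\mathbf 1)-|G|^2/2\big]\big),\qquad G\sim\mathcal N(m^\mu-\bar\theta\mathbf 1,\ \Delta^\mu-\sigma^2I_T).$$
This equals $\mathbb E\varphi(u-\bar\theta\mathbf 1-G)/\varphi(u-\bar\theta\mathbf 1)=g_\mu(u)/\varphi(u-\bar\theta\mathbf 1)$, so the two operators agree.

The rate function there is $I(\mu\,|\,P)-\int\ln\frac{dL(\mu)}{dP}\,d\mu$, read as $+\infty$ when $I(\mu\,|\,P)=\infty$. The integrand is a polynomial of degree at most two in $u$. If either $I(\mu\,|\,P)$ or $I(\mu\,|\,L(\mu))$ is finite, this polynomial is $\mu$-integrable by (3), and the expression equals $I(\mu\,|\,L(\mu))$. Otherwise both rate functions are infinite.

### 3.3. The minimum of the rate function

*Proof of Theorem 2.2.* A relative entropy vanishes exactly when its two arguments are equal. So the zeros of $H$ are the fixed points of $L$.

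We always have $L(\mu)|_0=\mu_0$. By (1), $L(\mu)|_t$ depends only on $\mu|_{t-1}$ for $t\ge1$. By induction, $L^{t+1}(\mu)|_t$ does not depend on $\mu$. Thus $L^{T+1}$ is a constant map, whose value we call $Q$. Then $L(Q)=L^{T+1}(L(\mu))=Q$, and any fixed point $\nu$ satisfies $\nu=L^{T+1}(\nu)=Q$.

If $\mu|_0=\mu_0=Q|_0$, the same induction gives $L^t(\mu)|_t=Q|_t$. In particular $L^T(\mu_0^{\otimes(T+1)})=Q$. Lastly, restricting $L(Q)=Q$ to the times $0,\dots,t$ shows that $Q|_t$ is the fixed point for the horizon $t$. □

## 4. Convergence properties and the mean-field equations

*Proof of Theorem 2.3.* Apply the upper bound of Theorem 2.1 to the closed set $B(Q,\beta)^c$. If the infimum of $H$ on this set is finite, it is attained, because the level sets are compact. It is then positive by Theorem 2.2. □

The lower envelope and the lower bound of Proposition 3.4 play no part in this proof.

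*Proof of Corollary 2.4.* By Theorem 2.3 and the Borel–Cantelli lemma, $\hat\mu(X)\to Q$ almost surely. This gives (b).

For (a) we use the standard exchangeability argument [16]. Expand $\prod_i\int\psi_i\,d\hat\mu(X)$ as an average over $n$-tuples of neurons. The proportion of tuples with a repeated index is at most $n^2/(2N)$, and every other tuple contributes $\mathbb E\prod_i\psi_i(X_i)$ in expectation. Hence
$$\Big|\mathbb E\prod_i\psi_i(X_i)-\mathbb E\prod_i\int\psi_i\,d\hat\mu(X)\Big|\le\frac{n^2}N\prod_i\|\psi_i\|_\infty .$$
The second expectation tends to $\prod_i\int\psi_i\,dQ$, because $\pi^N\to\delta_Q$.

By (a), the law of $X_j$ converges to $Q=L(Q)$. The map $u$ is continuous on $S$, so the potentials converge in law to the Gaussian vector with density $g_Q$. The equations in (c) are (1) with $\mu=Q$. □

## 5. Appendix: about the moment condition (M)

The high moment in (M) served to make the envelope $g_k^+$ integrable. It can be avoided by taking the supremum one time step at a time. This is a dynamic programming argument, in the spirit of [6]. The conditional dynamics given the past is also the starting point of [2] in continuous time.

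**Proposition 5.1.** *In the model of Section 2, Theorems 2.1 and 2.3 and Corollary 2.4 remain true if (M) is replaced by condition (Lind) on $\xi_1=J_{11}-\bar J/N$.*

*Proof.* Lemma 3.2(a) used only (Lind), and the lower bound in Lemma 3.2(b) used only second moments. The upper bound in Lemma 3.2(b) was needed only for (5). So it suffices to prove (5), for fixed $\mu$ and $\psi$.

For $p=p_x$ or $p=g_\mu$, let $p^t$ be the marginal density of $(u_1,\dots,u_t)$, with $p^0=1$. It is the function $p$ of the model with horizon $t$, so it is positive and continuous. For a history $z=(y_0,u_1,\dots,u_{t-1})$, define a probability density on $\mathbb R$ by
$$p(v\,|\,z)=\frac{p^t(u_1,\dots,u_{t-1},v)}{p^{t-1}(u_1,\dots,u_{t-1})}.$$
Starting from $w_T^k=w_T=e^\psi$, define backwards
$$w^k_{t-1}(z)=\sup_{p\in\mathcal P_k}\int w_t^k(z,v)\,p(v\,|\,z)\,dv,\qquad w_{t-1}(z)=\int w_t(z,v)\,g_\mu(v\,|\,z)\,dv.$$
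These functions take values in $[0,e^{\|\psi\|_\infty}]$. They are lower semicontinuous, by Fatou's lemma and induction, and hence measurable.

We claim that $w_t^k\to w_t$ pointwise as $k\to\infty$. This is clear for $t=T$. Suppose that it holds at time $t$, fix $z$, and choose $p_k\in\mathcal P_k$ within $1/k$ of the supremum which defines $w_{t-1}^k(z)$. By Lemma 3.2(a) for the horizons $t$ and $t-1$, we have $p_k(\cdot\,|\,z)\to g_\mu(\cdot\,|\,z)$ pointwise. By Scheffé's lemma the convergence holds in $L^1$. Bounded convergence then gives $w_{t-1}^k(z)\to w_{t-1}(z)$, which proves the claim. In particular,
$$\int w_0^k\,d\mu_0\longrightarrow\int w_0\,d\mu_0=\int e^\psi\,dL(\mu).\tag{6}$$

Now let $N\ge k$, and let $\Omega_t$ be the event that $X$ coincides up to time $t$ with some element of $A_k^N$. A projection of an open set is open, so $\Omega_t$ is measurable with respect to the history up to time $t$. Moreover $\Omega_t\subset\Omega_{t-1}$ and $\Omega_T=\{X\in A_k^N\}$.

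The function $p_x^t$ depends on $x$ only up to time $t-1$. Divide the density of Lemma 3.1 for the horizon $t$ by the one for the horizon $t-1$. This shows that, given the history of the network up to time $t-1$, the potentials $U_{j,t}$ are independent with densities $p_x(\cdot\,|\,z_j)$. Here $z_j$ is the history of neuron $j$, and $x$ is any configuration which extends the history of the network. On $\Omega_{t-1}$ we can take $x\in A_k^N$, so that $p_x\in\mathcal P_k$. Therefore, viewing $w_t^k$ as a function on $S$,
$$\mathbb E\Big[\mathbf 1_{\Omega_t}\prod_jw_t^k(X_j)\Big]\le\mathbb E\Big[\mathbf 1_{\Omega_{t-1}}\prod_jw_t^k(X_j)\Big]\le\mathbb E\Big[\mathbf 1_{\Omega_{t-1}}\prod_jw_{t-1}^k(X_j)\Big].$$
Iterating from $t=T$ down to $t=1$, we obtain
$$\int_{A_k^N}e^{\sum_j\psi(x_j)}\,dQ^N\le\Big(\int w_0^k\,d\mu_0\Big)^N.$$
Together with (6), this proves (5). □

Here are two families of couplings covered by this proposition.

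1) Let $J_{ji}=\bar J/N+J\zeta_{ji}/\sqrt N$, where the $\zeta_{ji}$ are i.i.d. with any fixed law of mean $0$ and variance $1$. Then (Lind) holds by dominated convergence.

2) Let $J_{ji}=Jb_{ji}\zeta_{ji}/\sqrt{Nq_N}$, with $\zeta_{ji}$ as above and independent Bernoulli variables $b_{ji}$ of parameter $q_N$. These centered diluted networks satisfy (Lind) whenever the mean degree $Nq_N$ tends to infinity.

With the normalization of Section 2, no weaker condition works for all initial laws. Indeed, let $\mu_0=\delta_c$ with $0<c<1$, and suppose that $\pi^N\to\delta_Q$. Then $U_{1,1}=c\sum_iJ_{1i}+\theta_1+W_{1,1}$ converges in law to $\mathcal N(\bar\theta+c\bar J,\,c^2J^2+\tau^2+\sigma^2)$. Dividing characteristic functions shows that $\sum_i\xi_i$ converges in law to $\mathcal N(0,J^2)$. For $N$ i.i.d. centered summands of variance $J^2/N$, this implies (Lind), by Feller's converse to the central limit theorem [11, Theorem 5.12].

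## 6. Conclusion and perspectives

For a bounded horizon and positive noise, the large deviation principle and the mean-field limit both follow from the comparison (4) with product measures. Under (M), or only (Lind), the law of the couplings enters the rate function through $\bar J$ and $J$ alone.

The proof relies on three features of the model. The rows of the coupling matrix are independent, which gives the product formula. The noise turns convergence in law into convergence of densities. The trajectories lie in a finite dimensional cube, which gives compactness. The argument does not cover symmetric couplings, networks without noise, or horizons which grow with $N$. It would be interesting to know whether the recursion of the appendix can be adapted to the continuous time models of [5, 17].
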